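\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IB}{\mathbb{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\ct}{ct}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}

\title{\textbf{On Affine Functions and Convex Sub-level Sets on Riemannian Manifolds of Variable Curvature}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

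\noindent\textbf{Abstract.} \textit{Wang, Li and Yao found the levels $c$ at which the function
$$
f_0(x):=\langle u_0,\exp_{x_0}^{-1}x\rangle
$$
has a convex sub-level set when the curvature is constant. We extend their theorems to variable curvature. On a Hadamard manifold of curvature at most $-1$, the sub-level set is non-convex for $c<0$ and convex for $c\ge17\eps\|u_0\|$, where $\eps$ is a weighted $C^1$ distance of the curvature tensor from the hyperbolic one. The growth of the weight and the linear dependence on $\eps$ are both optimal. An analogous bound holds in positive curvature. We determine the convex levels exactly on all symmetric Hadamard manifolds and on the complex, quaternionic and Cayley projective spaces. We also show that one of the two conditions in the known characterization of globally defined affine functions is redundant.}

\bigskip
\noindent\textbf{Keywords.} \textit{Hadamard manifold; symmetric space; sectional curvature; sub-level set; quasi-convex function; linear affine function}

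\section{Introduction}
Fix a point $x_0$ of a complete Riemannian manifold $M$ of dimension at least two, and a unit vector $u_0\in T_{x_0}M$. Let $B=\IB(x_0,\varrho)$ be a strongly convex open ball whose radius does not exceed the injectivity radius at $x_0$. If $M$ is a Hadamard manifold, we always take $B=M$. Writing $P_{x,y}$ for the parallel transport along the minimal geodesic from $y$ to $x$, put
$$
X_0(x):=P_{x,x_0}u_0,\qquad f_0(x):=\langle u_0,\exp_{x_0}^{-1}x\rangle\qquad(x\in B),
$$
and
$$
L_c:=\{x\in B:f_0(x)\le c\},\qquad \CC:=\{c\in\IR:L_c\text{ is strongly convex or empty}\}.
$$
In Euclidean space $f_0$ is linear affine and $\CC=\IR$. Krist\'aly, Li, L\'opez-Acedo and Nicolae \cite{KLLN} showed that no other Hadamard manifold makes $f_0$ affine for every $u_0$. Wang, Li and Yao \cite[Theorems 3.1, 4.1 and 4.2]{WLY} proved the following.

\smallskip
{\bf(a)} On a Hadamard manifold, $f_0$ is linear affine if and only if $\grad f_0=X_0$ and $P_{x,y}X_0(y)=X_0(x)$ for all $x,y$.

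{\bf(b)} On the unit sphere with $\varrho=\pi/2$, one has $\CC=(-\infty,0]\cup[\pi/2,\infty)$. On real hyperbolic space, $\CC=[0,\infty)$.
\smallskip

The level $c=0$ in hyperbolic space goes back to Ferreira, Lucambio P\'erez and N\'emeth \cite[Corollary 3.1]{FLN}. Convexity of $L_0$ is a hypothesis of the recent projection method of Louzeiro, Serra and Vieira \cite{LSV}, who verify it on Hadamard surfaces and in constant curvature. In dimension at least three, it can hold for all $x_0,u_0$ only in constant curvature, by Cartan's axiom of planes. That axiom is also the basis of the proof of {\bf(b)}. In pinched negative curvature, Anderson \cite{Anderson} constructed many unbounded convex sets, but his construction does not decide whether a prescribed set such as $L_c$ is convex. Three problems thus remain.

\smallskip
{\bf Problem 1} Is the second condition in {\bf(a)} needed?

{\bf Problem 2} What remains of {\bf(b)} when the curvature is not constant?

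{\bf Problem 3} What exactly is $\CC$ on the other symmetric spaces?
\smallskip

Our first aim is to answer Problem 1 in the negative: $f_0$ is affine as soon as $X_0$ is a gradient field. If $M$ is real analytic, it even suffices that $\CC$ contain one negative number.

Our second and main aim concerns Problems 2 and 3. For a Hadamard manifold with sectional curvature $K\le-1$, Theorem \ref{neg} gives
\begin{equation}\label{intro}
[17\eps,\infty)\subseteq\CC\subseteq[0,\infty).
\end{equation}
Here $\eps$ measures the $C^1$ distance of the curvature tensor $R$ from the hyperbolic one, against a weight that grows like $e^r/r^2$ in $r=\dd(x_0,\cdot)$. No lower bound on $K$ is assumed, and the constant is independent of the dimension. Theorem \ref{pos} is the counterpart in positive curvature, and {\bf(b)} is the case $\eps=0$ of these two theorems. We do not claim that the constant $17$ is best, but Example \ref{sharp} shows that the order of the threshold and the growth of the weight are.

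For the complex, quaternionic and Cayley hyperbolic spaces with $-4\le K\le-1$, we obtain the exact answer $\CC=[c_*,\infty)$, where
\begin{equation}\label{cstar}
c_*:=\max_{r>0}\frac{r^2}{\sqrt{r^2+m(r)\,(m(r)+\sinh2r)}}\approx0.744,\qquad m(r):=\coth r-\frac r{\sinh^2r}.
\end{equation}
For their compact duals, with $1\le K\le4$ and $\varrho=\pi/4$, we obtain $\CC=(-\infty,-c^*]\cup[\pi/4,\infty)$, where
\begin{equation}\label{cupper}
c^*:=\frac{\pi^2}{4\sqrt{5\pi^2-8\pi}}\approx0.501.
\end{equation}
On irreducible symmetric Hadamard manifolds of higher rank, $\CC$ is empty.

In place of the axiom of planes we use an exact formula for $\Hess f_0$. It comes from the differentiated Jacobi equation, a known tool for estimating second derivatives of the exponential map; see Kaul \cite{Kaul} and Lezcano-Casado \cite{Lezcano}. The principle behind \eqref{intro}, that the convexity of large spheres outweighs exponentially small angular terms, is already present in \cite{Anderson}.

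Section 2 collects the tools. Section 3 treats Problem 1, Section 4 treats Problem 2, and Section 5 treats Problem 3.

\section{Notations, notions and preliminaries}
General references are \cite{BH,Helgason,Sakai}. A set is strongly convex if any two of its points are joined in $M$ by exactly one minimal geodesic and this geodesic lies in the set. We shall simply say convex. A function is convex, quasi-convex or linear affine if it is so along every geodesic of its domain.

Our sign convention makes the Jacobi equation read $J''+R(J,\dot\gamma)\dot\gamma=0$. For $\kappa=\pm1$, put $R_\kappa(X,Y)Z:=\kappa(\langle Y,Z\rangle X-\langle X,Z\rangle Y)$ and
$$
\delta_\kappa(x):=\max\{\|R-R_\kappa\|_x,\ \|\nabla R\|_x\},
$$
where the norm of a tensor is the supremum of the lengths of its values on unit vectors. We write $(\sn,\cs,\ct)$ for $(\sin,\cos,\cot)$ if $\kappa=1$, and for $(\sinh,\cosh,\coth)$ if $\kappa=-1$.

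A vector $w\in T_xM$ is said to be \emph{tangent to the level $c$} if $w\neq0$, $f_0(x)=c$ and $\dd f_0(w)=0$. The following is a form of the classical second order test for convexity.

\begin{proposition}\label{test}
{\rm(i)} The set $\CC$ is closed.

{\rm(ii)} If $\Hess f_0(w,w)>0$ for all $w$ tangent to the level $c$, then $c\in\CC$.

{\rm(iii)} If $\Hess f_0(w,w)<0$ for some $w$ tangent to the level $c$, then $c\notin\CC$.
\end{proposition}

\begin{proof}
The set $U:=\{x\in B:f_0(x)<c\}$ is connected or empty, and its closure in $B$ is $L_c$. The minimal geodesic $\gamma_{pq}$ depends continuously on $p,q\in B$, so $L_c$ is convex whenever $U$ is.

(i) If $c_j\in\CC$ tends to $c$ strictly monotonically, then either $L_c=\bigcap L_{c_j}$ or $U$ is the increasing union of the $L_{c_j}$.

(ii) The pairs $(p,q)\in U\times U$ with $\gamma_{pq}\subset U$ form an open set containing the diagonal. For a limit of such pairs in $U\times U$ we have $f_0\circ\gamma_{pq}\le c$, and the hypothesis excludes an interior maximum equal to $c$. So this set is also closed, and equals $U\times U$.

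(iii) For small $t>0$, both points $\exp_x(\pm tw)$ lie in $U$. Since $\dd f_0\ne0$, a small perturbation of this short geodesic has its ends in $U$ and its midpoint outside $L_c$.
\end{proof}

The next notation is used in Sections 4 and 5. For $x\in B\setminus\{x_0\}$ write $x=\exp_{x_0}(re)$ with $\|e\|=1$ and $0<r<\varrho$, and set
$$
\gamma(t):=\exp_{x_0}(te),\qquad T:=\dot\gamma,\qquad h:=\langle u_0,e\rangle=f_0(x)/r .
$$
Decompose $w\in T_xM$ as $w=\alpha T+z$ with $z\perp T$. Let $J$ and $Y$ be the Jacobi fields along $\gamma$ with
$$
J(0)=0,\quad J(r)=z,\qquad Y(0)=u_0-he,\quad Y(r)=0.
$$
Both are orthogonal to $T$. Define linear maps by $Az:=J'(0)$ and $Sz:=J'(r)$. Then $S$ is symmetric, being the Hessian of $\dd(x_0,\cdot)$ on $T^\perp$, and
\begin{equation}\label{index}
I:=\langle Sz,z\rangle=\int_0^r\big(\|J'\|^2-\langle R(J,T)T,J\rangle\big)\dd t .
\end{equation}

\begin{proposition}\label{rauch}
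{\rm(i)} Let $K\le\kappa$ along $\gamma$, with $r<\pi/2$ if $\kappa=1$. Then
$$
\|J(t)\|\le\frac{\sn t}{\sn r}\|z\|,\qquad \|Y(t)\|\le\frac{\sn(r-t)}{\sn r},\qquad\|Az\|\le\frac{\|z\|}{\sn r},
$$
$$
0\le I-\|z\|^2\ct r\le\frac{\|z\|^2}{\sn^2r}\int_0^r\delta_\kappa(\gamma(t))\sn^2t\,\dd t .
$$

{\rm(ii)} Let $K\ge\lambda^2$ along $\gamma$, with $\lambda>0$. Then $I\le\lambda\cot(\lambda r)\|z\|^2$ and $\|Az\|\ge\lambda\|z\|/\sin(\lambda r)$.
\end{proposition}

The last inequality in (i) is the index lemma, applied to $\sn t/\sn r$ times the parallel extension of $z$. The others are the Rauch and Hessian comparison theorems; see \cite[Chapter IV]{Sakai}.

We shall also need the two functions
$$
m(r):=-\kappa\Big(\ct r-\frac r{\sn^2r}\Big),\qquad \ell(r):=-2\kappa\Big(\ct r-\frac1r\Big).
$$

\begin{lemma}\label{elem}
If $\kappa=-1$ and $r>0$, then $\frac23\tanh r\le m(r)\le\tanh r$ and $m(r)\le\ell(r)$. If $\kappa=1$ and $0<r<\pi/2$, then $\frac23r\le m(r)\le\tan r$ and $\frac23r\le\ell(r)$.
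\end{lemma}

\begin{proof}
For $\kappa=-1$, use the expansions
$$
m(r)\tanh r=\sum_{j\ge1}\Big(\frac1{2j-1}-\frac1{2j+1}\Big)\tanh^{2j}r,\qquad
(\ell-m)\,r\sinh^2r=\sum_{j\ge3}\Big(\frac j2-1\Big)\frac{(2r)^{2j}}{(2j)!}.
$$
For $\kappa=1$, the series $1-r\cot r=r^2/3+\cdots$ has nonnegative coefficients, and $m=(1-r\cot r)'$, $\ell=2(1-r\cot r)/r$. Finally, $m\le\tan r$ is equivalent to $r\le\tan r$.
\end{proof}

\section{Linear affine functions on Hadamard manifolds}
In this section $M$ is a Hadamard manifold, so that $\exp_{x_0}^{-1}$ and $f_0$ are $1$-Lipschitz. The equivalence of (i) and (v) below is known; see Innami \cite{Innami}. The implication (iii)$\Rightarrow$(i) removes the condition on parallel transports from \cite[Theorem 3.1]{WLY} for functions defined on all of $M$.

\begin{theorem}\label{affine}
The following assertions are equivalent:

{\rm(i)} $f_0$ is linear affine;

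{\rm(ii)} $f_0$ is convex;

{\rm(iii)} $X_0$ is a gradient field;

{\rm(iv)} $\|\grad f_0\|\equiv1$;

{\rm(v)} $M$ is a Riemannian product $M'\times\IR$ with $u_0$ tangent to the factor $\IR$.

\noindent If $M$ is real analytic, they are also equivalent to the quasi-convexity of $f_0$, and to

{\rm(vi)} $L_c$ is convex for some $c<0$.
\end{theorem}

\begin{proof}
Clearly (v)$\Rightarrow$(i)$\Rightarrow$(ii).

(ii)$\Rightarrow$(iii). Along a geodesic $\gamma$ issuing from $x_0$ the function $f_0$ is linear, so $\Hess f_0(\dot\gamma,\dot\gamma)=0$. As $\Hess f_0\ge0$, this forces $\nabla_{\dot\gamma}\grad f_0=0$. Since $\grad f_0(x_0)=u_0$, we get $\grad f_0=X_0$.

(iii)$\Rightarrow$(iv). If $X_0=\grad f$, integration along these geodesics gives $f=f(x_0)+f_0$.

(iv)$\Rightarrow$(v). The vector $\dd\exp_{x_0}^{-1}(\grad f_0)$ has length at most one and scalar product one with $u_0$, so it equals $u_0$. Hence the curves $\sigma_y(t):=\exp_{x_0}(y+tu_0)$ are the integral curves of $\grad f_0$. They have unit speed, and the $1$-Lipschitz function $f_0$ grows along them at rate one, so they are geodesic lines. As $t\to\pm\infty$, the direction from $x_0$ to $\sigma_y(t)$ tends to $\pm u_0$. Thus $\sigma_y$ is asymptotic to $\sigma_0$ at both ends, that is, parallel to $\sigma_0$. These lines cover $M$, and the union of all lines parallel to a given line splits off that line \cite[Theorem II.2.14]{BH}.

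Since (ii) implies quasi-convexity, which implies (vi), it remains to prove (vi)$\Rightarrow$(iv) for analytic $M$. The point of $L_c$ nearest to $x_0$ is $p:=\exp_{x_0}(cu_0)$. Let $0\ne y\perp u_0$ and $q:=\exp_{x_0}(cu_0+y)\in L_c$. The inequality for the projection onto a closed convex set gives
$$
c^2+\|y\|^2=\dd^2(x_0,q)\ge\dd^2(x_0,p)+\dd^2(p,q)\ge c^2+\|y\|^2 .
$$
So the Euclidean triangle $\Delta_y$ with vertices $0,cu_0,cu_0+y$ is the comparison triangle of $\triangle(x_0pq)$, and the angles at $0$ and $x_0$ agree. By the flat triangle lemma \cite[Proposition II.2.9]{BH}, the solid triangle $\Delta_y$ has an isometric embedding $\iota$ in $M$ with vertices $x_0,p,q$. The map $\exp_{x_0}^{-1}\circ\,\iota$ is $1$-Lipschitz and fixes the vertices, so it is the identity. Letting $y$ vary, we get $\|(\dd\exp_{x_0})_vu_0\|=1$ whenever $c<\langle u_0,v\rangle<0$. As $\dd f_0((\dd\exp_{x_0})_vu_0)=1$, it follows that $\|\grad f_0\|=1$ on the open set $\{c<f_0<0\}$, and hence everywhere by analyticity.
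\end{proof}

\section{Convexity properties of sub-level sets in variable curvature}
The rest of the paper is built on the following identity, in the notation of Section 2.

\begin{lemma}\label{hess}
One has $\dd f_0(w)=h\alpha+r\langle u_0,Az\rangle$. If $\dd f_0(w)=0$, then, for every $\mu\in\IR$,
\begin{equation}\label{H}
\begin{split}
\Hess f_0(w,w)={}&h\big(I-r\|Az\|^2\big)+2h\Big(\mu-\frac1r\Big)\alpha^2\\
&-2\alpha r\langle u_0,A(Sz-\mu z)\rangle+r\int_0^r\langle F,Y\rangle\,\dd t,
\end{split}
\end{equation}
where $F:=(\nabla_JR)(J,T)T+(\nabla_TR)(J,T)J+4R(J,T)J'$.
\end{lemma}

\begin{proof}
Put $v(\tau):=\exp_{x_0}^{-1}(\exp_x\tau z)$ and $\Gamma(\tau,t):=\exp_{x_0}(tv(\tau)/r)$. Extend $T$ and $J$ as $\partial_t\Gamma$ and $\partial_\tau\Gamma$. Then $\dot v(0)=rAz$, so $\dd f_0(z)=r\langle u_0,Az\rangle$. Together with $\dd f_0(T)=h$, this gives the first assertion.

Next, $\Hess f_0(z,z)=\langle u_0,\ddot v(0)\rangle$. The second derivative of $\frac12\|v\|^2=\frac12\dd^2(x_0,\exp_x\tau z)$ at $0$ is $rI$, whence
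\begin{equation}\label{radial}
\langle e,\ddot v(0)\rangle=I-r\|Az\|^2 .
\end{equation}
Let $Z:=D_\tau J$. Commuting derivatives, and using $D_\tau T=J'$ and $T'=0$, we get
\begin{align*}
D_\tau J''&=Z''+(\nabla_TR)(J,T)J+R(J',T)J+2R(J,T)J',\\
D_\tau\big(R(J,T)T\big)&=(\nabla_JR)(J,T)T+R(Z,T)T+R(J,J')T+R(J,T)J'.
\end{align*}
The sum of the left sides is zero, and $R(J',T)J+R(J,J')T=R(J,T)J'$ by the Bianchi identity. Thus $Z''+R(Z,T)T=-F$. At $\tau=0$ we have $Z(0)=0$ and $Z'(0)=\ddot v(0)/r$, and also $Z(r)=0$ because $\Gamma(\cdot,r)$ is a geodesic. Integration by parts against $Y$ yields
\begin{equation}\label{angular}
\int_0^r\langle F,Y\rangle\,\dd t=-\big[\langle Z',Y\rangle-\langle Z,Y'\rangle\big]_0^r=\frac1r\langle u_0-he,\ddot v(0)\rangle .
\end{equation}
By \eqref{radial} and \eqref{angular}, $\Hess f_0(z,z)$ is the sum of the first and last terms of \eqref{H}.

Finally, $\Hess f_0(T,T)=0$. The unit radial field $\partial_r$ satisfies $\partial_rf_0=f_0/r$ and $\nabla_z\partial_r=Sz$, so
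$$
\Hess f_0(z,T)=\frac{\dd f_0(z)}r-\dd f_0(Sz)=\Big(\frac1r-\mu\Big)\dd f_0(z)-r\langle u_0,A(Sz-\mu z)\rangle .
$$
Multiply by $2\alpha$ and insert $\dd f_0(z)=-h\alpha$.
\end{proof}

We record two consequences. At $x=\exp_{x_0}(cu_0)$, where $0<|c|<\varrho$, we have $h=\operatorname{sign}c$ and $Y=0$. Every nonzero $z\perp T$ is then tangent to the level $c$, and
\begin{equation}\label{axis}
\Hess f_0(z,z)=(\operatorname{sign}c)\big(I-r\|Az\|^2\big).
\end{equation}
At a general point, assume the hypothesis of Proposition \ref{rauch}(i) and take $\mu=\ct r$. The vector $R_\kappa(J,T)J'$ is a multiple of $T$, so $R$ may be replaced by $R-R_\kappa$ in $\langle F,Y\rangle$. Therefore, if $\dd f_0(w)=0$,
\begin{equation}\label{lower}
\Hess f_0(w,w)\ge E_0-E_1-E_2,
\end{equation}
where
\begin{gather*}
E_0:=h\big(I-r\|Az\|^2-\kappa\ell(r)\alpha^2\big),\qquad
E_1:=\frac{2r|\alpha|\|z\|}{\sn^3r}\int_0^r\delta_\kappa(\gamma(t))\sn^2t\,\dd t,\\
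E_2:=r\int_0^r\delta_\kappa(\gamma(t))\,\|J\|\,\|Y\|\,\big(2\|J\|+4\|J'\|\big)\dd t .
\end{gather*}

We begin with positive curvature. For the unit sphere and $\varrho=\pi/2$, the next result is \cite[Theorem 4.1]{WLY}.

\begin{theorem}\label{pos}
Suppose that $\varrho\le\pi/2$ and $0<K\le1$ on $B$, and let $\eps:=\sup_B\delta_1$.

{\rm(i)} $L_c$ is not convex for $0<c<\varrho$, and is convex for $c\ge\varrho$.

{\rm(ii)} $L_c$ is convex or empty for $c\le-32\eps$.
\end{theorem}

\begin{proof}
If $K\ge\lambda^2>0$ along $\gamma$, then Proposition \ref{rauch}(ii) and Lemma \ref{elem} give
\begin{equation}\label{posgain}
r\|Az\|^2-I\ge\lambda\,m(\lambda r)\|z\|^2\ge\tfrac23\lambda^2r\|z\|^2 .
\end{equation}
So \eqref{axis} is negative for $0<c<\varrho$, and Proposition \ref{test}(iii) applies. For $c\ge\varrho$ we have $L_c=B$. This proves (i).

For (ii), by Proposition \ref{test} it suffices to show that $\Hess f_0(w,w)>0$ when $w$ is tangent to a level $c<-32\eps$. In that case $32\eps<|c|\le r<\pi/2$, so $K\ge1-\eps>19/20$. By \eqref{posgain} and Lemma \ref{elem}, $E_0\ge\frac{19}{30}|c|\,\|w\|^2$. Moreover $\|J\|\le\|z\|$, $\|Y\|\le1$ and $I\le\|z\|^2/r$. Hence \eqref{index} gives $\int_0^r\|J'\|^2\dd t\le(r^{-1}+r)\|z\|^2$, and so $\int_0^r\|J'\|\dd t\le\sqrt{1+r^2}\,\|z\|$. Consequently
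$$
E_1+E_2\le\eps\Big(\frac{r^2}{\sin r}+2r^2+4r\sqrt{1+r^2}\Big)\|w\|^2\le20\eps\|w\|^2 .
$$
Since $\frac{19}{30}\cdot32>20$, the conclusion follows from \eqref{lower}.
\end{proof}

In negative curvature the level sets are unbounded, and the gain $E_0$ carries a factor $c/r$ that tends to zero along them. The errors must therefore be controlled uniformly in $r$. The appropriate weight is the increasing function
$$
W(r):=\frac{2(\cosh r-1)}{r^2},\qquad W(0):=1,
$$
which is asymptotic to $e^r/r^2$. The case $\eps=0$ of the following theorem is \cite[Theorem 4.2]{WLY}.

\begin{theorem}\label{neg}
Suppose that $M$ is a Hadamard manifold with $K\le-1$, and let
$$
\eps:=\sup_{x\in M}\frac{\delta_{-1}(x)}{W(\dd(x_0,x))}\in[0,\infty].
$$

{\rm(i)} $L_c$ is not convex for $c<0$.

{\rm(ii)} $L_c$ is convex for $c\ge17\eps$.
\end{theorem}

\begin{proof}
Write $\rho:=\tanh r$. Proposition \ref{rauch}(i) and Lemma \ref{elem} give $\|z\|^2\le\rho I\le I$ and
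\begin{equation}\label{neggain}
I-r\|Az\|^2\ge\Big(1-\frac r{\sinh r\cosh r}\Big)I=\rho\,m(r)I\ge\tfrac23\rho^2I .
\end{equation}
Assertion (i) now follows from \eqref{axis} and Proposition \ref{test}(iii).

For (ii), let $w$ be tangent to a level $c>17\eps$. By \eqref{neggain} and $\ell(r)\ge\frac23\rho^2$,
\begin{equation}\label{e0}
E_0\ge\frac{2c}3\,\frac{\rho^2}r\,(I+\alpha^2).
\end{equation}
Since $2\int_0^r\sinh^2t\,\dd t=m(r)\sinh^2r$ and $rW(r)/\sinh r=2\tanh(r/2)/r$, we have
\begin{equation}\label{e1}
E_1\le2\eps|\alpha|\|z\|\frac{m(r)\tanh(r/2)}r\le\eps\,\frac{\rho^2}r\,(I+\alpha^2).
\end{equation}

To estimate $E_2$, put $\phi(t):=(1-e^{-t})/t\le1$, so that $W(t)e^{-t}=\phi(t)^2$. The function $1/\phi(t)-t=t/(e^t-1)$ is decreasing. Hence, for $0<t\le r$, we have $1/\phi(r)\le1/\phi(t)+r-t$, and so
$$
\phi(t)\le(1+r-t)\phi(r)\le(1+r-t)\rho/r .
$$
Proposition \ref{rauch}(i) gives $\|J(t)\|\le e^{t-r}\|z\|$ and $\|Y(t)\|\le e^{-t}$. Thus
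$$
\delta_{-1}(\gamma(t))\,\|J\|\,\|Y\|\le\eps\,\frac{\rho^2}{r^2}\,(1+r-t)^2e^{-(r-t)}\|z\| .
$$
By \eqref{index} and $K\le-1$,
$$
\int_0^r\big(2\|J\|+4\|J'\|\big)^2\dd t\le20\int_0^r\big(\|J\|^2+\|J'\|^2\big)\dd t\le20I .
$$
As $\int_0^\infty(1+t)^4e^{-2t}\dd t=21/4$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{e2}
E_2\le\sqrt{105}\,\eps\,\frac{\rho^2}r\,\|z\|\sqrt I\le\sqrt{105}\,\eps\,\frac{\rho^2}r\,I .
\end{equation}
Inserting \eqref{e0}--\eqref{e2} in \eqref{lower}, we obtain
$$
\Hess f_0(w,w)\ge\frac{\rho^2}r\Big(\frac{2c}3-(1+\sqrt{105})\eps\Big)(I+\alpha^2)>0,
$$
because $1+\sqrt{105}<34/3$. Parts (ii) and (i) of Proposition \ref{test} finish the proof.
\end{proof}

\begin{corollary}\label{cor}
Let $M$ be a Hadamard manifold with $K\le-1$ and $\|\nabla R\|=O(e^r/r^2)$ as $r=\dd(x_0,\cdot)\to\infty$. Then $\eps<\infty$, and $\exp_{x_0}Q$ is convex for every closed convex set $Q\subseteq T_{x_0}M$ containing the closed ball of radius $17\eps$ about the origin. If $M$ covers a compact manifold, then $\eps$ is bounded independently of $x_0$.
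\end{corollary}

\begin{proof}
Integrating $\nabla R$ along rays gives $\|R\|=O(e^r/r^2)$, so $\eps<\infty$. If $M$ covers a compact manifold, then $\eps\le\max_M\delta_{-1}$. The set $Q$ is an intersection of half-spaces $\{\langle u,\cdot\rangle\le c\}$ with $\|u\|=1$ and $c\ge17\eps$, and Theorem \ref{neg} applies to each of them.
\end{proof}

The next example shows that Theorem \ref{neg}(ii) is optimal up to the numerical constant. It also shows that pinching of the curvature alone gives no threshold.

\begin{example}\label{sharp}
We construct Hadamard surfaces with $-2\le K\le-1$ having either of the following properties, where $c_0>0$ is an absolute constant.

(i) For a given $\Lambda>0$: $\eps\le\Lambda$, and $L_c$ is not convex for any $c\in(0,c_0\Lambda)$.

(ii) For a given positive function $\omega$ with $\omega(r)\to\infty$: $\delta_{-1}\le\omega(r)W(r)$, and $L_c$ is not convex for any $c>0$.

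Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[\frac12,\infty)$, and put $\zeta(t):=\int_{-\infty}^te^{-\tau}\chi(\tau)\dd\tau$. Then $0\le\zeta\le1$, $\zeta(1)>0$, $\zeta'\ge0$, $\zeta''+2\zeta'\ge0$, and each derivative of $\zeta$ is bounded.

Let $0<\Lambda_1\le\Lambda_2\le\cdots$ and $0<\eta\le\min\{1,\Lambda_1\}$. Choose $r_1\ge1$ and $r_{j+1}\ge r_j+2$ growing so fast that $a_j:=\Lambda_je^{2r_j}/r_j^2$ satisfies $\sum_{i<j}a_i\le a_j/j$. Then choose integers $n_j\ge r_j^3$ with $a_j/n_j\le2^{-j}\eta$. Give the plane the complete metric $\dd r^2+G^2\dd\theta^2$, where
$$
G:=e^\psi\sinh r,\qquad\psi:=\sum_j\frac{a_j}{n_j}\,\zeta(r-r_j)(1+\sin n_j\theta).
$$
The sum is locally finite, and the metric is hyperbolic for $r\le r_1$. Its curvature is
$$
K=-1-\big(\psi_{rr}+2\psi_r\coth r+\psi_r^2\big)\le-1 .
$$
With absolute implied constants, $\psi$ and its first three $r$-derivatives are $O(\eta)$. Hence so are $K+1$ and $K_r$, and we take $\eta$ so small that $K\ge-2$. For $r_j\le r\le r_{j+1}$ we have $K_\theta=O(a_j)$, so that $K_\theta/G=O(\Lambda_je^{r_j}/r_j^2)$. Therefore, with an absolute constant $C_1$,
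\begin{equation}\label{exdelta}
\delta_{-1}\le C_1\Lambda_jW(r)\qquad\text{for }r_j\le r\le r_{j+1}.
\end{equation}

Let $x_0$ be the origin and $u_0$ the direction $\theta=0$, so $f_0=r\cos\theta$. Fix $c>0$. The vector $w:=r\tan\theta\,\partial_r+\partial_\theta$ is tangent to the level curve $\theta=\arccos(c/r)$. The nonzero Christoffel symbols are $\Gamma^r_{\theta\theta}=-GG_r$, $\Gamma^\theta_{r\theta}=G_r/G$ and $\Gamma^\theta_{\theta\theta}=\psi_\theta$, and they give
$$
\frac{\Hess f_0(w,w)}{\cos\theta}=2r\tan^2\theta\Big(\frac{rG_r}G-1\Big)-r+GG_r+r\psi_\theta\tan\theta .
$$
As $r$ runs through $[r_j+1,r_j+2]$, the angle $\theta$ sweeps an interval of length at least $c/(r_j+2)^2$. For large $j$ this exceeds $2\pi/n_j$, so this part of the curve has a point with $\cos n_j\theta=-1$. At that point, for large $j$, we have $\psi_\theta\le-a_j(\zeta(1)-1/j)\le-a_j\zeta(1)/2$ and $r\tan\theta\ge r_j^2/c$. The first term on the right is $O(r_j^4/c^2)$, and $GG_r=O(e^{2r_j})$. Thus, with an absolute constant $C_2$ and for all large $j$,
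$$
\frac{\Hess f_0(w,w)}{\cos\theta}\le e^{2r_j}\Big(C_2-\frac{\zeta(1)\Lambda_j}{2c}\Big).
$$
By Proposition \ref{test}(iii), $L_c$ is not convex if $c<\zeta(1)\sup_j\Lambda_j/(2C_2)$. In view of \eqref{exdelta}, we get (i) by taking $\Lambda_j:=\Lambda/C_1$. We get (ii) by taking $\Lambda_j:=j$ and $r_j$ so large that $\omega\ge C_1j$ on $[r_j,\infty)$.
\end{example}

\section{Convexity properties of sub-level sets on symmetric spaces}
Until Theorem \ref{rankone} is proved, $M$ is a complex, quaternionic or Cayley hyperbolic space ($\kappa=-1$) or projective space ($\kappa=1$), with non-constant curvature ranging between $\kappa$ and $4\kappa$. For $\kappa=1$ we take $\varrho=\pi/4$, the convexity radius.

We use the following standard facts. The isotropy group at $x_0$ is transitive on unit vectors. For a unit vector $e$, the space $e^\perp$ is the orthogonal sum of the eigenspaces $H$ and $V$ of $R(\cdot,e)e$, with eigenvalues $\kappa$ and $4\kappa$. For any unit vectors $b\in H$ and $\xi\in V$, the vectors $e,b,\xi$ are tangent to a totally geodesic complex hyperbolic, respectively projective, plane. This is the $SU(2,1)$-reduction \cite[Chapter IX, \S3]{Helgason} and its dual. Choose the sign of the complex structure $\ii$ of this plane so that $\xi=\ii e$. Then $\ii b\in H$, and on the plane
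$$
R(X_1,X_2)X_3=R_\kappa(X_1,X_2)X_3+\kappa\big(\langle\ii X_2,X_3\rangle\ii X_1-\langle\ii X_1,X_3\rangle\ii X_2-2\langle\ii X_1,X_2\rangle\ii X_3\big).
$$
In particular,
\begin{equation}\label{curv}
R(b,e)b=-\kappa e,\quad R(\xi,e)\xi=-4\kappa e,\quad R(b,e)\xi=\kappa\,\ii b,\quad R(\xi,e)b=2\kappa\,\ii b .
\end{equation}
Abbreviate $s:=\sn r$, $q:=\cs r$, $m:=m(r)$, $\ell:=\ell(r)$, and set
$$
N:=m+2sq,\qquad\Psi(r):=\frac{r^2}{\sqrt{r^2+mN}}<r .
$$
The double angle formulas give
\begin{equation}\label{double}
2m(2r)=N/q^2,\qquad2\ell(2r)=\ell+2s/q,\qquad\ct r-2\ct2r=\kappa s/q .
\end{equation}

\begin{lemma}\label{radius}
Let $0<r<\varrho$.

{\rm(i)} If $0\le-\kappa c<\Psi(r)$, then $\Hess f_0(w,w)<0$ for some $w$ tangent to the level $c$ at a point at distance $r$ from $x_0$.

{\rm(ii)} If $-\kappa c>\Psi(r)$, then $\Hess f_0(w,w)>0$ for every such $w$.
\end{lemma}

\begin{proof}
Identify the tangent spaces along $\gamma$ by parallel transport. Write $z=\tau b+q\beta\xi$ with $\tau,\beta\ge0$ and unit vectors $b\in H$, $\xi\in V$. Put
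$$
k:=-\kappa h=-\kappa c/r,\qquad u_1:=\langle u_0,b\rangle,\quad u_2:=\langle u_0,\ii b\rangle,\quad u_3:=\langle u_0,\xi\rangle .
$$
Then $u_1^2+u_2^2+u_3^2\le1-k^2$. For $k\ge0$, the number $-\kappa c-\Psi(r)$ has the sign of
\begin{equation}\label{disc}
k^2mN-r^2(1-k^2).
\end{equation}
We have
$$
J(t)=\frac{\sn t}s\,\tau b+\frac{\sn2t}{2s}\,\beta\xi,\qquad Az=\frac{\tau b+\beta\xi}s .
$$
Taking $\mu=2\ct2r$ and using \eqref{double}, we find
$$
I-r\|Az\|^2=-\kappa(m\tau^2+N\beta^2),\qquad A(Sz-\mu z)=\kappa\tau b/q .
$$
Since $\nabla R=0$, \eqref{curv} shows that $F=4\kappa s^{-2}\tau\beta\sn(3t)\,\ii b$ modulo $T$. Moreover $\langle Y(t),\ii b\rangle=u_2\sn(r-t)/s$ and $\int_0^r\sn(3t)\sn(r-t)\,\dd t=s^3/2$. So, for $\dd f_0(w)=0$, formula \eqref{H} becomes
\begin{equation}\label{Q}
Q:=\Hess f_0(w,w)=k\Big(m\tau^2+N\beta^2+\Big(\ell+\frac{2s}q\Big)\alpha^2\Big)+2\kappa r\tau\Big(\beta u_2-\frac{\alpha u_1}q\Big).
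\end{equation}

(i) By transitivity we may choose $e,b,\xi$ so that $u_0=he-\kappa\sqrt{1-h^2}\,\ii b$ with $h=c/r$. Take $\alpha=0$. Then $\dd f_0(w)=0$ for all $\tau,\beta\ge0$, and
$$
Q=k(m\tau^2+N\beta^2)-2r\sqrt{1-k^2}\,\tau\beta .
$$
This takes negative values, because \eqref{disc} is negative.

(ii) Now $k>0$ and \eqref{disc} is positive. First let $\kappa=-1$. Lemma \ref{elem} at $2r$ and \eqref{double} give $\ell+2s/q\ge N/q^2$. With $\nu:=\sqrt{\beta^2+\alpha^2/q^2}$, we obtain
$$
Q\ge k(m\tau^2+N\nu^2)-2r\sqrt{1-k^2}\,\tau\nu>0 .
$$

Next let $\kappa=1$. Put $a:=k\alpha$, $d:=r\beta u_3$ and $U:=k^2mN/r^2$, so that $U>u_1^2+u_2^2+u_3^2$. The condition $\dd f_0(w)=0$ reads $r\tau u_1=as-d$. In particular $(\tau,\beta)\ne(0,0)$, since otherwise $w=0$. Using this condition in \eqref{Q}, we get $kQ=Q_1+Q_2$, where
\begin{align*}
Q_1&:=k^2m\Big(1-\frac{u_1^2}U\Big)\tau^2+2kru_2\tau\beta+k^2N\Big(1-\frac{u_3^2}U\Big)\beta^2,\\
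Q_2&:=\ell a^2+\frac{2ad}q+\frac{(as-d)^2}N+\frac{d^2}m .
\end{align*}
As a form in $(\tau,\beta)$, $Q_1$ has positive diagonal entries and determinant at least $k^2r^2(U-u_1^2-u_2^2-u_3^2)>0$. Thus $Q_1>0$. As a form in $(a,d)$, $Q_2$ has positive diagonal entries and determinant
$$
\frac{m+sq}{mN^2q^2}\Big(2q^2(\ell N+s^2)-m^2-msq\Big).
$$
Since $r<\pi/4$, we have $2q^2\ge1$ and $\tan r\le4r/\pi\le4r/3$. Lemma \ref{elem} then gives $m\le s/q\le2sq$ and $m\le2\ell$. Hence $msq\le s^2$, $N\ge2m$ and $m^2\le\ell N$. So this determinant is nonnegative, $Q_2\ge0$, and $Q>0$.
\end{proof}

\begin{theorem}\label{rankone}
Let $c_*$ and $c^*$ be given by \eqref{cstar} and \eqref{cupper}.

{\rm(i)} On the complex, quaternionic and Cayley projective spaces with curvature range $[1,4]$ and $\varrho=\pi/4$, one has $\CC=(-\infty,-c^*]\cup[\pi/4,\infty)$.

{\rm(ii)} On the complex, quaternionic and Cayley hyperbolic spaces with curvature range $[-4,-1]$, one has $\CC=[c_*,\infty)$.
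\end{theorem}

\begin{proof}
The levels with $\kappa c>0$ are settled by Theorem \ref{pos}(i), after rescaling, and by Theorem \ref{neg}(i). By Lemma \ref{radius} and Proposition \ref{test}, a level with $\kappa c\le0$ lies in $\CC$ if and only if $|c|\ge\sup_{0<r<\varrho}\Psi(r)$.

For $\kappa=-1$, the function $\Psi$ tends to zero at $0$ and at $\infty$, and its maximum is $c_*$. For $\kappa=1$ and $r\le\pi/4$, we have $r\cot r\ge\pi/4$, and so
$$
m'=2-2m\cot r\le2-\frac\pi3<\frac43\le\frac{2m}r .
$$
Thus $m/r^2$ is decreasing, and hence so is
$$
\Psi(r)^{-2}=\frac1{r^2}+\frac m{r^2}\Big(\frac m{r^2}+\frac{\sin2r}{r^2}\Big).
$$
The supremum is therefore $\Psi(\pi/4)$. At $r=\pi/4$ we have $m=\pi/2-1$ and $N=\pi/2$, which gives $\Psi(\pi/4)=c^*$.
\end{proof}

It remains to pass to arbitrary rank. A symmetric Hadamard manifold is a product $\IR^d\times M_1\times\dots\times M_p$ of a Euclidean factor and irreducible factors of noncompact type.

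\begin{theorem}\label{symmetric}
Let $M$ be a symmetric Hadamard manifold.

{\rm(i)} If $u_0$ is tangent to the Euclidean factor, then $\CC=\IR$.

{\rm(ii)} If $u_0$ is tangent to a factor $M_i$ of constant curvature, then $\CC=[0,\infty)$.

{\rm(iii)} If $u_0$ is tangent to a factor $M_i$ of rank one with curvature range $[-4a^2,-a^2]$, $a>0$, then $\CC=[c_*/a,\infty)$.

{\rm(iv)} In all other cases, $\CC=\emptyset$.
\end{theorem}

\begin{proof}
If $u_0$ is tangent to one factor, then $L_c$ is the product of the corresponding sub-level set in that factor with the other factors. So (i) is clear, and (ii) and (iii) follow from Theorems \ref{neg} and \ref{rankone} by rescaling.

In case (iv), let $\mathfrak a\subseteq T_{x_0}M$ be the tangent space of a maximal flat with $u_0\in\mathfrak a$, and regard the restricted roots as vectors of $\mathfrak a$. We claim that some root $\lambda$ is neither orthogonal nor parallel to $u_0$. Since we are not in case (i), some root of some $M_i$ is not orthogonal to $u_0$. If it is parallel to $u_0$, then $u_0$ is tangent to $M_i$, which must then have rank at least two. The root system of $M_i$ is irreducible, so it contains another root with the required property.

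Let $u'\ne0$ be the component of $u_0$ orthogonal to $\lambda$. A root vector of $\lambda$ and its image under the Cartan involution generate a copy of $\mathfrak{sl}_2(\IR)$ that commutes with $u'$. This gives a totally geodesic product $\Sigma\times\IR$ through $x_0$, in which $\Sigma$ is a plane of constant negative curvature tangent to $\lambda$, and the line is tangent to $u'$. On it,
$$
f_0(y,t)=\langle u_0-u',\exp_{x_0}^{-1}y\rangle+\|u'\|t,\qquad u_0-u'\ne0 .
$$
Given $c$, choose $t$ with $c-\|u'\|t<0$. By Theorem \ref{neg}(i), the intersection of $L_c$ with the convex set $\Sigma\times\{t\}$ is not convex. Hence neither is $L_c$.
\end{proof}

The positive definite $n\times n$ matrices, with the affine-invariant metric, form the symmetric space $\IR\times SL_n(\IR)/SO(n)$, whose second factor is irreducible of rank $n-1$. Theorem \ref{symmetric} therefore has the following consequence.

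\begin{corollary}
On the manifold of positive definite matrices of order $n\ge3$, no sub-level set of $f_0$ is convex unless $u_0$ is a multiple of $x_0$.
\end{corollary}

\end{document}
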